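\documentclass{elsarticle}
\usepackage{amsfonts,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle_\alpha}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Sharp second order conditions for singular controls of Caputo fractional systems with state delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Bolza problem with free endpoint for a Caputo system of order $\alpha\in(0,1)$ on $[0,T]$ with state delay $h$. The control set is compact and the data are of class $C^{1,1}$ in the state. We obtain a second order necessary condition that couples the maximizers of the Hamiltonian at the instants $t,t+h,t+2h,\dots$ through one matrix, and we show that no stronger condition on this matrix is necessary. The condition replaces an inequality of Gasimov and Mahmudov, which we show to be false for every $\alpha$. For finite control sets, a locally constant control and locally continuous coefficients, its strict form is sufficient for optimality against variations supported near the given instants. When one alternative control value is used at each instant, the condition reduces to an explicit algebraic inequality, for all problems, if and only if $\alpha\lceil T/h\rceil\le2$. For two instants the best constant in the bound on the delay term is $2\cos(\pi\alpha/2)$ if $\alpha\le1/2$, and $1/\sin(\pi\alpha/2)$ if $\alpha\ge1/2$. Two examples close the paper.
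\end{abstract}

\begin{keyword}
Caputo derivative; state delay; singular control; second order optimality condition; copositive matrix
\end{keyword}
\end{frontmatter}

\section{Introduction}

Fractional differential equations describe processes with memory, and a delay in the state accounts for effects that arrive after a fixed time. First order optimality conditions for such systems are well developed. The Pontryagin maximum principle is proved in \cite{BB} for Caputo systems and in \cite{LY} for weakly singular Volterra equations.

When the Hamiltonian has several maximizers on a set of positive measure, the maximum principle cannot choose between them, and conditions of higher order are needed. For ordinary differential equations these are classically derived from packets of needle variations \cite{GK}. Integer order systems with delay are treated, for example, in \cite{GU,MM}.

The paper \cite{YM1} gives second order conditions for singular controls of Caputo systems without delay. In \cite{YM2} the delay is in the control. There the cost of a needle of length $\eps$ is expanded to order $\eps^{1+\alpha}$, and a multipoint condition is obtained for Mayer problems with degenerate terminal gradient. The works closest to ours are \cite{GM} and \cite{YMY}, each of which presents a maximum principle and a higher order necessary condition for a delay in the state. (We know \cite{YMY} only from its abstract and do not compare with it formula by formula.) If the weight $(T-t)^{\alpha-1}/\Gamma(\alpha)$ is absorbed into the Hamiltonian $H$, then Theorem 4.2 of Gasimov and Mahmudov \cite{GM} asserts that an optimal singular control satisfies
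\begin{equation}\label{old}
\Delta_vH_y(t)\cdot\Delta_vf(t)+\Delta_vH_{y_h}(t+h)\cdot\Delta_vf(t)\le0 .
\end{equation}
Here $f$ is the right side of the system, $y_h$ is the delayed state, and $\Delta_v$ is the change caused by replacing the control value by $v$.

A needle at $t$ leaves the control at $t+h$ unchanged, so it does not produce the second term of \eqref{old}. In fact \eqref{old} can fail along a globally optimal control, for every $\alpha\in(0,1)$ (Example \ref{ex1}). This paper determines what optimality does impose on the two kinds of products in \eqref{old}.

We collect these products, for finitely many instants and maximizers, in a matrix $K$. For a compact control set and data of class $C^{1,1}$ in the state, we prove the following.
\begin{itemize}
\item Along a locally optimal control, and outside a null set of instants, $K$ has a property that we call $\alpha$-copositivity (Theorem \ref{nec}). In particular,
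\begin{equation}\label{test}
\xi^\top K\xi+\eta^\top K\eta+2\sin\frac{\pi\alpha}{2}\;\eta^\top K\xi\ge0
\qquad\text{for all vectors }\xi,\eta\ge0 .
\end{equation}
\item Nothing more can be required of $K$. Every $\alpha$-copositive matrix with the block pattern of a chain $t,t+h,\dots$ occurs along a globally optimal singular control (Theorem \ref{real}).
\item If the control set is finite, the control is locally constant and the coefficients are continuous at the chosen instants, then the maximum condition and strict $\alpha$-copositivity imply optimality against all variations supported near these instants (Theorem \ref{suff}).
\item For one alternative value at each instant, \eqref{test} is equivalent to $\alpha$-copositivity when $\alpha\lceil T/h\rceil\le2$. Whenever $\alpha\lceil T/h\rceil>2$, there is a problem with a nonoptimal singular control that satisfies \eqref{test} strictly (Theorem \ref{thr}).
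\end{itemize}

The last result is the main difficulty. A needle can only be added with nonnegative weight, so a nonlocal quadratic form has to be studied on a cone, where its Fourier symbol alone does not decide its sign.

Several tools are borrowed. The increment method and the conjugate integral equation follow \cite{GM,YM2}. Relaxed controls are used for second order conditions in \cite{Lou}. Writing a form as a semidefinite form plus one with nonnegative coefficients is a standard device for copositive matrices \cite{Di}. Our power test functions are of the kind used for the inequalities of Hardy and Hilbert, and \eqref{ground} is a ground state representation. Lemma \ref{poly} is a discrete isoperimetric inequality for which we claim no novelty; see \cite{Iz} for related inequalities.

\section{Preliminaries}

Throughout, $0<\alpha<1$ and $\beta,h,T>0$ are fixed, and
\[
\theta=\frac{\pi\alpha}2,\qquad \omega=\frac\pi2-\theta .
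\]
Inequalities between vectors or matrices are entrywise. Functions given only on $[0,T]$ are extended by zero. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[\cite{SKM}]
The fractional integrals of order $\gamma>0$ are
\[
I^\gamma g(t)=\frac1{\Gamma(\gamma)}\int_{-\infty}^t(t-s)^{\gamma-1}g(s)\,ds,\qquad
I_-^\gamma g(t)=\frac1{\Gamma(\gamma)}\int_t^\infty(s-t)^{\gamma-1}g(s)\,ds .
\]
For bounded $g$, the Caputo equation ${}^CD^\alpha_{0+}y=g$ on $[0,T]$ means that $y=y(0)+I^\alpha g$.
\end{definition}

\begin{definition}
A \emph{profile} is a bounded measurable function on $\R$ with compact support and values in some $\R^d$. For profiles $a,g$ we put
\[
\pair ag=\int_\R a\cdot I^\alpha g\,dt,\qquad E(g)=\pair gg .
\]
\end{definition}

This bilinear form is not symmetric. It is invariant under translations, is continuous on $L^2$ of any bounded interval, and satisfies
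\begin{equation}\label{scale}
|\pair ag|\le\pair{|a|}{|g|},\qquad \pair{a(\cdot/\eps)}{g(\cdot/\eps)}=\eps^{1+\alpha}\pair ag .
\end{equation}

\begin{lemma}[cf.\ \cite{SKM}]\label{four}
With $\hat g(\lambda)=\int e^{i\lambda t}g(t)\,dt$,
\[
\pair ag=\frac1\pi\int_0^\infty\lambda^{-\alpha}\re\big(e^{i\theta}\,\overline{\hat a(\lambda)}\cdot\hat g(\lambda)\big)\,d\lambda .
\]
Hence $E^{1/2}$ is a norm, and $|\pair ag|\le\sqrt{E(a)E(g)}/\cos\theta$.
\end{lemma}
\begin{proof}
The kernel $e^{-\delta t}t_+^{\alpha-1}/\Gamma(\alpha)$ has the transform $(\delta-i\lambda)^{-\alpha}$, of modulus at most $|\lambda|^{-\alpha}$. Apply Plancherel's theorem and let $\delta\downarrow0$. Dominated convergence applies because $\hat a,\hat g\in L^2\cap L^\infty$.
\end{proof}

\begin{lemma}\label{small}
Uniformly over profiles $W\ge0$ supported in a subinterval of $[0,T]$ of length $2\eps$,
\[
\|W\|_{L^1}^2+\|I^\alpha W\|_{L^2(0,T)}^2+\|I_-^\alpha W\|_{L^2(0,T)}^2=o(1)\,E(W)\qquad(\eps\to0).
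\]
\end{lemma}
\begin{proof}
Put $d=|s-s'|$. Then $2\Gamma(\alpha)E(W)=\iint d^{\alpha-1}W(s)W(s')\,ds\,ds'$. Each term on the left is a double integral of the same form, with kernel at most
\[
\kappa(d)=1+C\int_0^T\tau^{\alpha-1}(\tau+d)^{\alpha-1}d\tau .
\]
By dominated convergence, $d^{1-\alpha}\kappa(d)\to0$ as $d\to0$.
\end{proof}

The conjugate function may be unbounded near the set $\Theta=\{T,T-h,T-2h,\dots\}$. To handle this, let $\nu=\min\{\alpha,\beta\}$ and
\[
m(t)=\sum_{k\ge0:\;t<T-kh}(T-kh-t)^{\nu-1},\qquad \|e\|_m^2=\int_0^Tm|e|^2dt .
\]
On $[0,T)$ the weight $m$ is integrable, bounded below by a positive constant, and locally bounded off $\Theta$. Moreover, on this interval,
\begin{equation}\label{weight}
m(\cdot+h)\le m,\qquad I_-^\gamma m\le\frac{\Gamma(\nu)T^\gamma}{\Gamma(\nu+\gamma)}\,m ,
\end{equation}
where the second inequality follows termwise from Euler's beta integral.

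\begin{lemma}\label{gron}
Let $e,e_0\ge0$ be bounded, with $e\le e_0+C_0I^\alpha\big(e+e(\cdot-h)\big)$ on $[0,T]$. Then $\|e\|_\infty\le C\|e_0\|_\infty$ and $\|e\|_m\le C\|e_0\|_m$, where $C$ does not depend on $e,e_0$.
\end{lemma}
\begin{proof}
Let $\tau_he=e(\cdot-h)$. Iteration gives $e\le\sum_{j\ge0}C_0^jI^{j\alpha}(1+\tau_h)^je_0$. The shift $\tau_h$ does not increase either norm. The norm of $I^\gamma$ on $L^\infty(0,T)$ is $T^\gamma/\Gamma(\gamma+1)$. By the Cauchy--Schwarz inequality and \eqref{weight},
\[
\|I^\gamma e_0\|_m^2\le\frac{T^\gamma}{\Gamma(\gamma+1)}\int_0^Te_0^2\,I_-^\gamma m\,dt
\le\frac{\Gamma(\nu)T^{2\gamma}}{\Gamma(\gamma+1)\Gamma(\nu+\gamma)}\|e_0\|_m^2 .
\]
So the series converges in both norms.
\end{proof}

For $0<\psi<\pi$ and $a,b\in\CC$, put
\[
G_\psi(a,b)=\tfrac12\cot\psi\,|b-a|^2+\im(\bar ab).
\]

\begin{lemma}\label{poly}
\textup{(a)} If $\psi,\psi'>0$ and $\psi+\psi'<\pi$, then
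$\min_{b}\big[G_\psi(a,b)+G_{\psi'}(b,c)\big]=G_{\psi+\psi'}(a,c)$.

\textup{(b)} Let $l\ge2$, $\psi_k>0$, $\sum_{k=1}^l\psi_k\le\pi$ and $\zeta_l=\zeta_0$. Then $\sum_{k=1}^lG_{\psi_k}(\zeta_{k-1},\zeta_k)\ge0$.
\end{lemma}
\begin{proof}
Let $X=b-a$, $Y=c-b$, $\sigma=\psi+\psi'$ and $\rho=(\sin\psi'/\sin\psi)^{1/2}$. Since $\im(\bar ab+\bar bc-\bar ac)=\im(\bar XY)$, expansion gives
\[
G_\psi(a,b)+G_{\psi'}(b,c)-G_\sigma(a,c)=\frac{|\rho X-\rho^{-1}e^{i\sigma}Y|^2}{2\sin\sigma}.
\]
The right side vanishes for some $b$, because $\rho+\rho^{-1}e^{i\sigma}\ne0$. This proves (a). Part (a) reduces (b) to $l=2$. In that case the imaginary parts cancel, and $\cot\psi_1+\cot\psi_2\ge0$.
\end{proof}

\section{Representation formula}

In this section we study the quadratic form that will appear as the leading term of the increment of the cost. For a real $M\times M$ matrix $K$ and a profile $w$ with values in $\R^M$, let
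\[
q_K(w)=\sum_{j,k}K_{jk}\pair{w_j}{w_k},\qquad
P_K(z)=\re\Big(e^{i\theta}\sum_{j,k}K_{jk}\bar z_jz_k\Big),\quad z\in\CC^M .
\]
Lemma \ref{four} gives the representation
\begin{equation}\label{rep}
q_K(w)=\frac1\pi\int_0^\infty\lambda^{-\alpha}P_K(\hat w(\lambda))\,d\lambda .
\end{equation}

\begin{definition}
The matrix $K$ is \emph{$\alpha$-copositive} if $q_K(w)\ge0$ for all profiles $w\ge0$. It is \emph{strictly $\alpha$-copositive} if $K-\delta\,\Id$ is $\alpha$-copositive for some $\delta>0$. It satisfies \eqref{test} \emph{strictly} if the left side of \eqref{test} is positive for all $\xi,\eta\ge0$ that are not both zero.
\end{definition}

Let $\Sigma=\{re^{i\phi}:r\ge0,\ 0\le\phi\le\omega\}$. The vectors in $\Sigma^M$ are exactly the vectors $\xi+e^{i\omega}\eta$ with $\xi,\eta\ge0$. Since $\cos(\theta+\omega)=0$ and $\cos(\theta-\omega)=\sin2\theta$,
\begin{equation}\label{cplx}
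P_K(\xi+e^{i\omega}\eta)=\cos\theta\,\big(\xi^\top K\xi+\eta^\top K\eta+2\sin\theta\;\eta^\top K\xi\big).
\end{equation}
Thus \eqref{test} says that $P_K\ge0$ on $\Sigma^M$.

\begin{lemma}\label{power}
For $\xi,\eta\ge0$ put $w^R(t)=|t|^{-(1+\alpha)/2}\big(\xi1_{[-R,-1]}(t)+\eta1_{[1,R]}(t)\big)$. There is $c>0$, depending only on $\alpha$, such that
\[
\lim_{R\to\infty}\frac{q_K(w^R)}{\log R}=c\,P_K(\xi+e^{i\omega}\eta).
\]
In particular, every $\alpha$-copositive matrix satisfies \eqref{test}.
\end{lemma}
\begin{proof}
Let $\gamma=(1+\alpha)/2$, $e_+(t)=t^{-\gamma}1_{[1,R]}(t)$ and $e_-(t)=e_+(-t)$. Then $E(e_-)=E(e_+)$ and $\pair{e_-}{e_+}=0$. Rescaling the inner variable by $t$, we find, as $R\to\infty$,
\begin{align*}
\Gamma(\alpha)E(e_+)&=\int_1^R\frac{dt}t\int_{1/t}^1(1-\tau)^{\alpha-1}\tau^{-\gamma}d\tau
\sim\frac{\Gamma(\alpha)\Gamma(1-\gamma)}{\Gamma(\gamma)}\log R,\\
\Gamma(\alpha)\pair{e_+}{e_-}&=\int_1^R\frac{dt}t\int_{1/t}^{R/t}(1+\tau)^{\alpha-1}\tau^{-\gamma}d\tau
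\sim\frac{\Gamma(1-\gamma)^2}{\Gamma(1-\alpha)}\log R .
\end{align*}
By the reflection formula, the ratio of the second constant to the first is $\sin\pi\alpha/\sin\pi\gamma=2\sin\theta$. Now use \eqref{cplx}.
\end{proof}

The \emph{graph} of $K$ joins two indices $j\ne k$ when $K_{jk}\ne0$ or $K_{kj}\ne0$. We call $K$ \emph{bidiagonal} if $K_{jk}=0$ unless $j-k\in\{0,1\}$. For $z,\zeta\in\CC^M$, we write $z\zeta$ for the componentwise product.

\begin{lemma}\label{nonzero}
Let $K$ satisfy \eqref{test} and have nonpositive off-diagonal entries and a connected graph. If $z\in\Sigma^M\setminus\{0\}$ and $P_K(z)=0$, then no component of $z$ vanishes.
\end{lemma}
\begin{proof}
Otherwise some index $j$ with $z_j=0$ is adjacent to an index with a nonzero component. Write $z_k=r_ke^{i\phi_k}$ with $\phi_k\in[0,\omega]$, and replace $z_j$ by $\delta e^{i\omega/2}$. Then $P_K$ becomes
\[
\delta\sum_{k\ne j}r_k\Big(K_{jk}\cos\big(\theta+\phi_k-\tfrac\omega2\big)+K_{kj}\cos\big(\theta-\phi_k+\tfrac\omega2\big)\Big)+O(\delta^2).
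\]
All the cosines are positive, because $\theta+\omega/2<\pi/2$. So $P_K$ is negative for small $\delta>0$, which contradicts \eqref{test}.
\end{proof}

\begin{theorem}\label{exact}
Let $M\alpha\le2$. Suppose that $K$ has nonpositive off-diagonal entries, or that $K$ is bidiagonal. Then $K$ is $\alpha$-copositive if and only if it satisfies \eqref{test}. The strict versions are also equivalent.
\end{theorem}
\begin{proof}
By compactness, \eqref{test} holds strictly if and only if it holds for some $K-\delta\,\Id$ with $\delta>0$. So the last assertion follows from the first. By Lemma \ref{power}, it remains to show that \eqref{test} implies $\alpha$-copositivity.

\emph{Step 1: reductions.} Increasing the entries of a matrix preserves $\alpha$-copositivity. If $K$ is bidiagonal, replace its positive subdiagonal entries by zero. The result is a direct sum of principal submatrices of $K$, so it still satisfies \eqref{test}. We may therefore assume that the off-diagonal entries are nonpositive. Treating the components separately, we may also assume that the graph is connected.

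After subtracting a nonnegative multiple of $\Id$, the minimum of $P_K$ over the unit vectors of $\Sigma^M$ is zero. Let it be attained at $z=(r_je^{i\phi_j})$. By Lemma \ref{nonzero}, all $r_j>0$. We shall construct a matrix $K'\le K$ with $P_{K'}\ge0$ on all of $\CC^M$. By \eqref{rep}, this proves the theorem.

\emph{Step 2: construction of $K'$.} For $j\ne k$ put
\[
c_{jk}=-K_{jk}r_jr_k\ge0,\qquad \psi_{jk}=\theta-\phi_j+\phi_k\in\big(-\tfrac\pi2,\tfrac\pi2\big].
\]
The point $z$ minimizes $P_K$ on the whole cone $\Sigma^M$. Stationarity in $r_j$ gives
\begin{equation}\label{rad}
2K_{jj}r_j^2\cos\theta=\sum_{k\ne j}\big(c_{jk}\cos\psi_{jk}+c_{kj}\cos\psi_{kj}\big).
\end{equation}
The derivative of $P_K$ in $\phi_j$ is
\[
d_j=\sum_{k\ne j}\big(c_{kj}\sin\psi_{kj}-c_{jk}\sin\psi_{jk}\big),
\]
and $\sum_jd_j=0$. By minimality, $d_j>0$ forces $\phi_j=0$, and $d_j<0$ forces $\phi_j=\omega$. Let $d_j^\pm=\max\{\pm d_j,0\}$, and define
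\[
c'_{jk}=c_{jk}+\frac{d_j^+d_k^-}{\sum_ld_l^+},\qquad
K'_{jk}=-\frac{c'_{jk}}{r_jr_k}\quad(j\ne k),\qquad K'_{jj}=K_{jj}.
\]
The added fraction is read as zero if all $d_j$ vanish. Then $K'\le K$. An entry is changed only where $\psi_{jk}=\theta+\omega=\pi/2$. Hence \eqref{rad} also holds with $c'$ in place of $c$, and the numbers $F_{jk}=c'_{jk}\sin\psi_{jk}$ satisfy
\begin{equation}\label{circ}
\sum_{k\ne j}(F_{kj}-F_{jk})=d_j+d_j^--d_j^+=0\qquad\text{for all }j.
\end{equation}
From \eqref{rad} we obtain, for all $\zeta\in\CC^M$,
\begin{equation}\label{ground}
P_{K'}(z\zeta)=\sum_{j\ne k}c'_{jk}\Big(\tfrac12\cos\psi_{jk}\,|\zeta_j-\zeta_k|^2+\sin\psi_{jk}\,\im(\bar\zeta_j\zeta_k)\Big).
\end{equation}

\emph{Step 3: decomposition into cycles.} The terms of \eqref{ground} with $F_{jk}=0$ are nonnegative. For each other term draw an arc, from $j$ to $k$ if $F_{jk}>0$ and from $k$ to $j$ if $F_{jk}<0$. Give it the flow $|F_{jk}|$ and the angle $|\psi_{jk}|$. An arc from $a$ to $b$ with flow $F$ and angle $\psi$ then contributes $F\,G_\psi(\zeta_a,\zeta_b)$ to \eqref{ground}, and $\psi=\pm\theta-\phi_a+\phi_b$.

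By \eqref{circ}, inflow equals outflow at every vertex. Such a flow is a nonnegative combination of simple directed cycles: follow arcs until a vertex repeats, subtract the least flow on the cycle found, and continue. Around a simple cycle the phases $\phi$ cancel, so the angles sum to at most $M\theta\le\pi$. By Lemma \ref{poly}(b), each cycle contributes a nonnegative amount. Since all $z_j\neq0$, it follows that $P_{K'}\ge0$ on $\CC^M$.
\end{proof}

Define
\begin{equation}\label{calpha}
c_\alpha=\begin{cases}2\cos(\pi\alpha/2),&0<\alpha\le1/2,\\ 1/\sin(\pi\alpha/2),&1/2\le\alpha<1.\end{cases}
\end{equation}
Note that $c_\alpha>1$ for every $\alpha\in(0,1)$.

\begin{corollary}\label{expl}
Let $K$ be bidiagonal, with $K_{kk}=a_k$ and $K_{k+1,k}=-b_k$.

\textup{(a)} For $M=2$ and any $\alpha$, $K$ is $\alpha$-copositive if and only if $a_1,a_2\ge0$ and $b_1\le c_\alpha\sqrt{a_1a_2}$.

\textup{(b)} For $M\alpha\le1$, $K$ is $\alpha$-copositive if and only if the symmetric tridiagonal matrix with diagonal entries $2a_k\cos\theta$ and off-diagonal entries $-\max\{b_k,0\}$ is positive semidefinite.
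\end{corollary}
\begin{proof}
By Theorem \ref{exact} and its Step 1, we may assume $b_k\ge0$ and need only decide the sign of
\[
\cos\theta\sum_ka_kr_k^2-\sum_kb_kr_kr_{k+1}\cos(\theta-\phi_{k+1}+\phi_k),\qquad r_k\ge0,\quad\phi_k\in[0,\omega].
\]
For $M=2$ the largest value of the last cosine is $1$ if $\alpha\le1/2$, and $\sin2\theta$ otherwise. This gives (a). If $M\alpha\le1$, the choice $\phi_k=(k-1)\theta$ is allowed and makes all these cosines equal to $1$. A symmetric matrix with nonpositive off-diagonal entries is positive semidefinite exactly when its form is nonnegative for $r\ge0$. This gives (b).
\end{proof}

The restriction $M\alpha\le2$ in Theorem \ref{exact} cannot be relaxed.

\begin{theorem}\label{fail}
If $M\alpha>2$, there is a bidiagonal $M\times M$ matrix that satisfies \eqref{test} strictly and is not $\alpha$-copositive.
\end{theorem}
\begin{proof}
Taking a direct sum with an identity matrix, we may assume that $M$ is the least integer with $M\alpha>2$.

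\emph{Step 1: a degenerate form.} Let $L=\lfloor1/\alpha\rfloor+1$. Then $\pi/2<L\theta<\pi$, so $l=M-L+1$ satisfies $2\le l\le M-1$. Put
\[
\phi_k=\frac{(k-l)_+}{M-l}\,\omega,\quad z_k=e^{i\phi_k}\quad(k\le M),\qquad
\psi_k=\theta-\phi_{k+1}+\phi_k\quad(k<M).
\]
Thus $\psi_k=\theta$ for $k<l$, the remaining $\psi_k$ have a common value $\psi$, and
\[
(M-l)\psi=L\theta-\tfrac\pi2\in\big(0,\tfrac\pi2\big),\qquad
\sum_{k<M}\psi_k=M\theta-\tfrac\pi2\in\big(\tfrac\pi2,\pi\big).
\]
For $0<s\le1$ let $\rho_k=s^{(l-k)_+}$ for $k\ge1$, and consider the Hermitian form
\[
Q_s(\zeta)=\sum_{k=1}^{M-1}\rho_kG_{\psi_k}(\zeta_{k+1},\zeta_k).
\]
Let $V=\{\zeta\in\CC^M:\zeta_M=0\}$. By Lemma \ref{poly}(a), the minimum of $Q_1$ on $V$ with $\zeta_1=1$ is $\frac12\cot(M\theta-\pi/2)<0$.

For small $s$, however, $Q_s$ is positive definite on $V$. Indeed, after the substitution $\zeta_k\mapsto\rho_k^{-1/2}\zeta_k$ it tends, as $s\to0$, to
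\[
\tfrac12\cot\theta\sum_{k<l}|\zeta_k|^2+\sum_{k=l}^{M-1}G_\psi(\zeta_{k+1},\zeta_k).
\]
By Lemma \ref{poly}(a), the last sum is nonnegative on $V$, and it remains so if $\psi$ is increased slightly. It is therefore at least $c\sum_{k=l}^{M-1}|\zeta_{k+1}-\zeta_k|^2$, and the limit is positive definite on $V$.

By continuity we can fix $s\in(0,1)$ such that $Q_s\ge0$ on $V$ and $Q_s(\zeta^0)=0$ for some $\zeta^0\in V\setminus\{0\}$. Define a bidiagonal matrix by
\[
K_{k+1,k}=-\frac{\rho_k}{\sin\psi_k},\qquad
K_{kk}=\frac{\rho_{k-1}\cot\psi_{k-1}+\rho_k\cot\psi_k}{2\cos\theta},
\]
omitting the terms with $\psi_0$ or $\psi_M$. Expansion shows that $P_K(z\zeta)=Q_s(\zeta)$ for all $\zeta\in\CC^M$. In particular, $z^0=z\zeta^0$ satisfies $P_K(z^0)=0$ and $z^0_M=0$.

\emph{Step 2: $P_K\ge0$ on $\Sigma^M$, and its only zeros there are the nonnegative multiples of $z$.} Put $\zeta'_k=\zeta_k-\zeta_M$, so that $\zeta'\in V$, and let $\rho_0=0$. Summation by parts gives
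\begin{equation}\label{parts}
Q_s(\zeta)=Q_s(\zeta')+\sum_{k=1}^l(\rho_k-\rho_{k-1})\im(\bar\zeta_M\zeta_k),
\end{equation}
where the coefficients $\rho_k-\rho_{k-1}$ are positive. Suppose that $z\zeta\in\Sigma^M$. Then $\bar\zeta_M\in\Sigma$, and $\zeta_k\in\Sigma$ for $k\le l$. Since $2\omega<\pi$, every term on the right of \eqref{parts} is nonnegative.

Suppose in addition that $\zeta\ne0$ and $Q_s(\zeta)=0$. By Lemma \ref{nonzero}, all $\zeta_k\ne0$. Then \eqref{parts} shows that $\zeta_1,\zeta_2,\zeta_M$ are positive reals and that $\zeta'$ minimizes $Q_s$ on $V$. Stationarity in the first variable gives $\zeta_1'=(1-i\tan\theta)\zeta_2'$. Both $\zeta_1'$ and $\zeta_2'$ are real, so both vanish. The matrix of $Q_s$ is tridiagonal with nonzero off-diagonal entries, so the remaining stationarity equations give $\zeta'=0$. This proves the claim.

\emph{Step 3: a perturbation.} Let $D=\operatorname{diag}(-1,\dots,-1,M)$. Then $P_D(z)>0$ and $P_D(z^0)<0$. By Step 2 and compactness, $P_{K+\eps D}$ is positive on the unit vectors of $\Sigma^M$ for small $\eps>0$. Subtract from $K+\eps D$ the positive multiple of $\Id$ that makes its minimum there zero, and call the result $K^\eps$. Then $P_{K^\eps}(z^0)<0$.

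As $\eps\to0$ we have $K^\eps\to K$. By Step 2, the unit zeros of $P_{K^\eps}$ in $\Sigma^M$ tend to $z/|z|$. Recall that $\phi_k<\omega$ for $k<M$. Fixing a small $\eps$, we therefore have $\xi,\eta\ge0$ with
\[
P_{K^\eps}(\xi+e^{i\omega}\eta)=0,\qquad \xi_k>0\quad(k<M).
\]

\emph{Step 4: a profile on which the form is negative.} Write $q=q_{K^\eps}$. Take a nonzero real function $b\in C_c^\infty(-2,-1)$, and let $\chi(t)=b(t)\re(z^0e^{-i\Lambda t})$. Then
\[
2\hat\chi(\lambda)=z^0\,\hat b(\lambda-\Lambda)+\overline{z^0}\,\hat b(\lambda+\Lambda),
\]
and \eqref{rep} gives $\Lambda^\alpha q(\chi)\to\frac12\|b\|_{L^2}^2P_{K^\eps}(z^0)<0$ as $\Lambda\to\infty$. Fix $\Lambda$ with $q(\chi)<0$. Since $\chi_M=0$, we may multiply $\chi$ by a small positive number so that $|\chi_k(t)|\le\xi_k|t|^{-(1+\alpha)/2}$ for all $k$.

The dilates $\chi^j(t)=2^{-j(1+\alpha)/2}\chi(2^{-j}t)$, $0\le j<\ell$, obey the same bound and have disjoint supports in $[-2^\ell,-1]$. By \eqref{scale}, $q(\chi^j)=q(\chi)$. Let $w^R$ be the profile of Lemma \ref{power} with $R=2^\ell$. For every choice of signs, the profile $w^R+\sum_j\pm\chi^j$ is nonnegative. The average of $q$ over all these choices is
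\[
q(w^R)+\ell\,q(\chi)=o(\ell)+\ell\,q(\chi),
\]
which is negative for large $\ell$. So $K^\eps$ is not $\alpha$-copositive. For small $\delta>0$ the same is true of $K^\eps+\delta\,\Id$, and this matrix satisfies \eqref{test} strictly.
\end{proof}

\section{Statement of main result}

Consider the system
\begin{equation}\label{sys}
\begin{cases}
{}^CD^\alpha_{0+}y(t)=f(t,y(t),y(t-h),u(t)),&\text{a.e. }t\in[0,T],\\
y(0)=y_0\in\R^n,\qquad y(t)=\varphi(t),&-h\le t<0,
\end{cases}
\end{equation}
and the cost
\begin{equation}\label{cost}
J(u)=\Phi(y(T))+\frac1{\Gamma(\beta)}\int_0^T(T-t)^{\beta-1}f_0(t,y(t),y(t-h),u(t))\,dt .
\end{equation}

\subsection*{Problem.}
Minimize \eqref{cost} over all measurable controls $u:[0,T]\to U$. We call $u$ \emph{locally optimal} if it minimizes $J$ in some $L^1$ neighbourhood of $u$.

We write $x=(y,y_h)\in\R^{2n}$ and assume the following throughout.

$\bullet$ (A1) The set $U\subset\R^r$ is nonempty and compact, and $\varphi$ is bounded and measurable.

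$\bullet$ (A2) The functions $f,f_0$ are differentiable in $x$. They and their $x$-derivatives are measurable in $t$ and continuous in $(x,v)$. For $x$ in any bounded set, all four functions are bounded and Lipschitz in $x$, uniformly in $(t,v)\in[0,T]\times U$.

$\bullet$ (A3) $|f(t,x,v)|\le C(1+|x|)$.

$\bullet$ (A4) The gradient of $\Phi$ is locally Lipschitz.

Assumptions (A2) and (A3) follow from (C1) and (C2) of \cite{GM}. Assumption (A4) is not listed there, but the proofs in \cite{GM} use second derivatives of $\Phi$. By Lemma \ref{gron} and successive approximations, every control has a unique trajectory. On $[0,T]$ the trajectories are uniformly bounded and uniformly H\"older continuous of order $\alpha$.

Fix a control $u$ with trajectory $y$, and let $x(t)=(y(t),y(t-h))$. For a function $F(t,x,v)$ we write
\[
F(t)=F(t,x(t),u(t)),\qquad \Delta_vF(t)=F(t,x(t),v)-F(t).
\]

\begin{definition}
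The Hamiltonian is
\[
H(t,x,v)=p(t)\cdot f(t,x,v)-\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}f_0(t,x,v),
\]
where $p$ solves the conjugate equation
\begin{equation}\label{adj}
p(t)=-\frac{(T-t)^{\alpha-1}}{\Gamma(\alpha)}\nabla\Phi(y(T))+I_-^\alpha\big[H_y+H_{y_h}(\cdot+h)\big](t),\qquad t\in[0,T).
\end{equation}
\end{definition}

Equation \eqref{adj} has a unique solution with $|p|\le Cm$. Indeed, it has the form $p=p_0+\mathcal Vp$ with $|p_0|\le Cm$. By \eqref{weight}, $|p|\le m$ implies $|\mathcal V^jp|\le C^jm/\Gamma(\nu+j\alpha)$, so the Neumann series converges. Our $p$ and $H$ are the functions $\Psi$ and $H$ of \cite{GM} multiplied by $(T-t)^{\alpha-1}/\Gamma(\alpha)$.

\begin{definition}
A \emph{mixture} $\mu$ consists of finitely many controls $v_j(\cdot)$ and measurable weights $\mu_j(\cdot)\ge0$ with total weight $W=\sum_j\mu_j\le1$. We put
\[
F^\mu(t,x)=(1-W(t))F(t,x,u(t))+\sum_j\mu_j(t)F(t,x,v_j(t)),\qquad
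\Delta_\mu F(t)=F^\mu(t,x(t))-F(t).
\]
The trajectory $y_\mu$ and the cost $J(\mu)$ are defined by \eqref{sys} and \eqref{cost} with $f^\mu,f_0^\mu$ in place of $f,f_0$.
\end{definition}

The statements above on existence, uniqueness and bounds apply equally to $y_\mu$. From now on, $S$ denotes a finite subset of $(0,T)\setminus\Theta$, and $S_\eps$ is its closed $\eps$-neighbourhood, with $\eps$ small.

\begin{lemma}\label{chat}
If $W$ vanishes off $S_\eps$, then $J(\mu)$ is a limit of costs of controls that equal $u$ off $S_\eps$.
\end{lemma}
\begin{proof}
Divide $S_\eps$ into intervals of length at most $1/\ell$. In each such interval $Z$, use the controls $v_j$ on disjoint subintervals of lengths $\int_Z\mu_j$. Use $u$ everywhere else. As $\ell\to\infty$, the indicator of the set allotted to $v_j$ tends to $\mu_j$ weakly$^*$ in $L^\infty$. The trajectories are precompact in $C[0,T]$. Since the kernel of $I^\alpha$ is integrable, every limit point solves the equation of $y_\mu$. So the trajectories tend uniformly to $y_\mu$. The weight in \eqref{cost} is integrable too, so the costs tend to $J(\mu)$.
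\end{proof}

\begin{lemma}\label{incr}
Let $W$ vanish off $S_\eps$, and put $g=\Delta_\mu f$, $a=\Delta_\mu H_y$, $b=\Delta_\mu H_{y_h}$. For $s\in S$ let $g^s(\tau)=g(s+\tau)1_{[-\eps,\eps]}(\tau)$, and define $a^s,b^s$ in the same way. Then, as $\eps\to0$, uniformly in $\mu$,
\begin{equation}\label{main}
J(\mu)-J(u)=-\int_0^T\Delta_\mu H\,dt-\sum_{s\in S}\pair{a^s}{g^s}-\sum_{s,\,s+h\in S}\pair{b^{s+h}}{g^s}+o(1)\,E(W).
\end{equation}
\end{lemma}
\begin{proof}
Write $\mathcal E=E(W)^{1/2}$. The weight $m$ is bounded on a fixed neighbourhood of $S$, so $|g|+|a|+|b|\le CW$. Outside that neighbourhood, and in particular at $T$, we have $I^\alpha W\le C\|W\|_{L^1}$. Apply Lemma \ref{small} to the restriction of $W$ to each component of $S_\eps$; by positivity of the kernel, its energy $E$ is at most $E(W)$. Since $m$ is integrable, we get
\begin{equation}\label{Wsmall}
\|W\|_{L^1}+I^\alpha W(T)+\|I^\alpha W\|_m+\|I_-^\alpha W\|_{L^2(0,T)}=o(1)\,\mathcal E .
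\end{equation}

Let $\Delta y=y_\mu-y$ and $\Delta x=(\Delta y,\Delta y(\cdot-h))$. Then $\Delta y=I^\alpha k$, where $k=f^\mu(t,x+\Delta x)-f(t)$ and $|k-g|\le C|\Delta x|$. Hence
\[
|\Delta y|\le CI^\alpha W+CI^\alpha|\Delta x| .
\]
Lemma \ref{gron} and \eqref{Wsmall} give $\|\Delta x\|_m=o(1)\mathcal E$. Since $(T-t)^{\alpha-1}\le Cm(t)$, the same inequality at $t=T$ gives $|\Delta y(T)|=o(1)\mathcal E$.

By \eqref{adj} and Fubini's theorem,
\[
\int_0^Tp\cdot k\,dt=-\nabla\Phi(y(T))\cdot\Delta y(T)+\int_0^TH_x\cdot\Delta x\,dt .
\]
Together with the definition of $H$, this yields the exact formula
\begin{align*}
J(\mu)-J(u)={}&\Phi(y_\mu(T))-\Phi(y(T))-\nabla\Phi(y(T))\cdot\Delta y(T)\\
&-\int_0^T\big[H^\mu(t,x+\Delta x)-H(t)-H_x(t)\cdot\Delta x\big]dt .
\end{align*}
On bounded sets, $H_x^\mu(t,\cdot)$ has Lipschitz constant at most $Cm(t)$. Therefore
\[
J(\mu)-J(u)=-\int_0^T\Delta_\mu H\,dt-\int_0^T\big[a\cdot\Delta y+b\cdot\Delta y(\cdot-h)\big]dt
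+O\big(|\Delta y(T)|^2+\|\Delta x\|_m^2\big),
\]
and the remainder is $o(1)\mathcal E^2$. Replacing $\Delta y$ by $I^\alpha g$ in the second integral causes an error of at most
\[
C\|I_-^\alpha W\|_{L^2(0,T)}\|k-g\|_{L^2(0,T)}=o(1)\mathcal E^2 .
\]

Finally, split the resulting double integrals according to the component of $S_\eps$ that carries $a$ or $b$, centred at $s'$, and the one that carries $g$, centred at $s$. The kernel is bounded unless $s'=s$ in the term with $a$, or $s'=s+h$ in the term with $b$. These two cases give the sums in \eqref{main}. The other cases contribute $O(\|W\|_{L^1}^2)=o(1)\mathcal E^2$.
\end{proof}

\subsection*{First and second order conditions.}

Let $U_0(t)=\{v\in U:\Delta_vH(t)=0\}$. Where the maximum condition holds, this is the set of maximizers of $H$. As in \cite{GM}, we call $u$ \emph{singular} on a set if $U_0(t)=U$ there. Theorem \ref{nec} does not require this.

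\begin{definition}
A \emph{packet} is a finite family of pairs $(t_j,v_j)$ with $t_j\in(0,T)\setminus\Theta$ and $v_j\in U$. It is \emph{critical} if $v_j\in U_0(t_j)$ for all $j$. Its \emph{matrix} is
\begin{equation}\label{K}
K_{jk}=\begin{cases}
-\Delta_{v_j}H_y(t_j)\cdot\Delta_{v_k}f(t_k),&t_j=t_k,\\
-\Delta_{v_j}H_{y_h}(t_j)\cdot\Delta_{v_k}f(t_k),&t_j=t_k+h,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\begin{theorem}\label{nec}
Assume \textup{(A1)--(A4)} and let $u$ be locally optimal. There is a set $\mathcal T\subset(0,T)\setminus\Theta$ of full measure with the following properties.

\textup{(a)} $\Delta_vH(t)\le0$ for all $t\in\mathcal T$ and $v\in U$.

\textup{(b)} The matrix of every critical packet with instants in $\mathcal T$ is $\alpha$-copositive. In particular, it satisfies \eqref{test}.

\textup{(c)} Put $A(t,v)=-\Delta_vH_y(t)\cdot\Delta_vf(t)$. Then $A(t,v)\ge0$ for $t\in\mathcal T$ and $v\in U_0(t)$. If also $t+h\in\mathcal T$ and $v'\in U_0(t+h)$, then, with $c_\alpha$ from \eqref{calpha},
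\begin{equation}\label{two}
\Delta_{v'}H_{y_h}(t+h)\cdot\Delta_vf(t)\le c_\alpha\sqrt{A(t,v)\,A(t+h,v')} .
\end{equation}
\end{theorem}
\begin{proof}
Part (a) is the known maximum principle. To recover it, apply Lemma \ref{incr} with $S=\{t\}$ to the control that equals $v$ on $[t,t+\eps]$ and $u$ elsewhere. This gives $\int_t^{t+\eps}\Delta_vH\le O(\eps^{1+\alpha})$. Now use Lebesgue points for a countable dense set of values $v$, and continuity in $v$.

The set $U_0(t)$ is nonempty, and it is the zero set in $U$ of a function that is measurable in $t$ and continuous in $v$. By the Castaing representation theorem \cite[Chapter 14]{RW}, such a multifunction has countably many measurable selections whose values are dense in $U_0(t)$ for every $t$. Let $\mathcal T$ be the set of $t\in(0,T)\setminus\Theta$ at which (a) holds and which are Lebesgue points of $\Delta_{v(\cdot)}f$ and $\Delta_{v(\cdot)}H_x$ for each of these selections $v(\cdot)$.

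The $\alpha$-copositive matrices form a closed set, and \eqref{K} is continuous in the values $v_j$. So it suffices to prove (b) for packets $(t_j,v_j(t_j))$, where each $v_j(\cdot)$ is one of the selections.

Let $w\ge0$ be a profile. By homogeneity and \eqref{scale}, we may assume that $w$ is supported in $[-1,1]$ and that $\sum_jw_j\le1$. Take $S=\{t_j\}$ and the mixture of the controls $v_j(\cdot)$ with weights $\mu_j(t)=w_j((t-t_j)/\eps)$. Then $\Delta_\mu H=0$ and $E(W)=O(\eps^{1+\alpha})$. By the Lebesgue point property and local boundedness,
\[
g^s(\eps\,\cdot)\longrightarrow\sum_{j:\,t_j=s}w_j\,\Delta_{v_j(s)}f(s)\qquad\text{in }L^2(-1,1),
\]
and likewise for $a^s$ and $b^s$. Hence \eqref{main} and \eqref{scale} give
\begin{equation}\label{lead}
J(\mu)-J(u)=\eps^{1+\alpha}q_K(w)+o(\eps^{1+\alpha}).
\end{equation}
By Lemma \ref{chat} and local optimality, the left side is nonnegative for small $\eps$. So $q_K(w)\ge0$, and Lemma \ref{power} gives \eqref{test}.

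Part (c) follows from (b) for packets of one and two pairs, by Corollary \ref{expl}(a).
\end{proof}

The next theorem shows that the conclusion about $K$ in Theorem \ref{nec}(b) cannot be strengthened. Let $N=\lceil T/h\rceil$. This is the largest number of instants in a chain $t,t+h,\dots$ contained in $(0,T)$.

\begin{theorem}\label{real}
Let $K$ be a real matrix indexed by the pairs $j=(k,v)$, $1\le k\le N$, $1\le v\le l$. Suppose that its entry at $((k,v),(k',v'))$ vanishes unless $k-k'\in\{0,1\}$. Then there is a problem with the given $\alpha,T,h$ and with $U=\{0,\dots,l\}$ that satisfies \textup{(A1)--(A4)} and has the following properties.

\textup{(a)} The control $u=0$ is singular on $(0,T)$. For $0<t<T-(N-1)h$, the packet of all pairs $(t+(k-1)h,v)$ has the matrix $K$.

\textup{(b)} If $K$ is $\alpha$-copositive, then $u=0$ is globally optimal. Otherwise it is not locally optimal.
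\end{theorem}
\begin{proof}
For $j=(k,v)$, let $\chi_j(t,u)=1$ if $(k-1)h\le t<kh$ and $u=v$, and let $\chi_j(t,u)=0$ otherwise. Take $n=Nl$, $\beta=1$, $\Phi=0$, zero initial data, and
\[
{}^CD^\alpha_{0+}y_j=\chi_j(t,u),\qquad
f_0=\sum_{j,j'}K_{jj'}\,\chi_j(t,u)\,y_{j'}\big(t-(k-k')h\big),
\]
where $j'=(k',v')$. Along $u=0$ we have $y=0$, $p=0$ and $H=-f_0$. This gives (a).

For any control $\tilde u$, put $w_j(\tau)=\chi_j(t,\tilde u(t))$ with $t=(k-1)h+\tau$. Then $w\ge0$ and $y_j((k-1)h+\tau)=I^\alpha w_j(\tau)$. Hence $J(\tilde u)=q_K(w)$, while $J(0)=0$. This proves the first assertion of (b). The second follows from (a) and Theorem \ref{nec}.
\end{proof}

\begin{theorem}\label{suff}
Assume \textup{(A1)--(A4)} with $U$ finite, and let $S\subset(0,T)\setminus\Theta$ be finite. Suppose that $u$ satisfies the maximum condition almost everywhere and is constant near each point of $S$. Suppose also that $\Delta_vf$, $\Delta_vH$ and $\Delta_vH_x$ are continuous at the points of $S$ for all $v\in U$. Let $K$ be the matrix of the packet of all pairs $(s,v)$ with $s\in S$ and $v\in U_0(s)\setminus\{u(s)\}$.

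\textup{(a)} If $K$ is strictly $\alpha$-copositive, there are $\eps,c>0$ such that
\[
J(\tilde u)-J(u)\ge c\,E\big(1_{\{\tilde u\ne u\}}\big)
\]
for every control $\tilde u$ that equals $u$ off $S_\eps$.

\textup{(b)} If $u$ is singular near $S$ and $K$ is not $\alpha$-copositive, then for every $\eps>0$ some control that equals $u$ off $S_\eps$ has a smaller cost than $u$.
\end{theorem}
\begin{proof}
(a) Let $\tilde K$ be the matrix of the packet of all pairs $j=(s,v)$ with $s\in S$ and $v\ne u(s)$. Let $w_j$ be the indicator of $\{\tau\in[-\eps,\eps]:\tilde u(s+\tau)=v\}$. Then $\tilde u$ is a mixture of constant controls with total weight $W=1_{\{\tilde u\ne u\}}$.

By Lemma \ref{four}, both $E(W)$ and $\sum_{j,k}\pair{w_j}{w_k}$ are at most $C\sum_jE(w_j)$. By continuity and the first relation in \eqref{scale}, we may therefore freeze the coefficients in the two sums of \eqref{main} at the points of $S$. This gives, uniformly in $\tilde u$,
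\[
J(\tilde u)-J(u)=-\int_0^T\Delta_{\tilde u(t)}H(t)\,dt+q_{\tilde K}(w)+o(1)\sum_jE(w_j).
\]

Suppose that $j=(s,v)$ with $v\notin U_0(s)$. Then $\Delta_vH(s)<0$, so for small $\eps$ this pair contributes at least $c\|w_j\|_{L^1}$ to the first term. On the other hand, $E(w_j)$ and all terms of $q_{\tilde K}(w)$ that contain $w_j$ are $O(\eps^\alpha\|w_j\|_{L^1})$.

The remaining pairs contribute a nonnegative amount to the first term. Their part of $q_{\tilde K}$ is $q_K$, which is at least $\delta\sum E(w_j)$, the sum being over these pairs. Thus, for small $\eps$, the increment is at least $c\sum_jE(w_j)$, the sum now being over all pairs. This proves (a).

(b) Choose a profile $w\ge0$ with $q_K(w)<0$. The derivation of \eqref{lead} applies to constant controls $v_j$, because they take values in $U_0(t)$ near $S$ and points of continuity are Lebesgue points. So $J(\mu)<J(u)$ for all small $\eps$, and Lemma \ref{chat} finishes the proof.
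\end{proof}

We can now say exactly when the algebraic inequality \eqref{test} is the whole condition for packets with distinct instants.

\begin{theorem}\label{thr}
Assume \textup{(A1)--(A4)}.

\textup{(a)} Let $\alpha\lceil T/h\rceil\le2$. The matrix of a packet with distinct instants is (strictly) $\alpha$-copositive if and only if it satisfies \eqref{test} (strictly). In particular, if $U_0(s)$ has at most two points for each $s\in S$, then Theorem \ref{suff} holds with \eqref{test} in place of $\alpha$-copositivity.

\textup{(b)} Let $\alpha\lceil T/h\rceil>2$. There is a problem with these $\alpha,T,h$ and with $U=\{0,1\}$ in which $u=0$ is singular, and every packet with distinct instants and values $v_j=1$ satisfies \eqref{test} strictly. Nevertheless, for some $S$ as in Theorem \ref{suff} and every $\eps>0$, the cost can be lowered by changing $u$ on $S_\eps$ only.
\end{theorem}
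\begin{proof}
(a) Group the instants into maximal chains with step $h$. By \eqref{K}, the matrix becomes a direct sum of bidiagonal matrices of size at most $N$. Each of the properties in question holds for a direct sum exactly when it holds for every summand. Apply Theorem \ref{exact}.

(b) Take the $N\times N$ matrix $K$ of Theorem \ref{fail} and the problem of Theorem \ref{real} with $l=1$. The matrix of each packet in the statement is a direct sum of principal submatrices of $K$, so it satisfies \eqref{test} strictly. Apply Theorem \ref{suff}(b) to $S=\{t,t+h,\dots,t+(N-1)h\}$ with $0<t<T-(N-1)h$.
\end{proof}

\begin{example}\label{ex1}
Let $n=1$, $T=2h$, $\beta=1$, $U=[0,1]$ and $b\in\R$. Consider
\[
{}^CD^\alpha_{0+}y=u,\qquad y=0\ \text{ on }[-h,0],\qquad
J(u)=\int_0^{2h}u(t)\big(y(t)-b\,y(t-h)\big)dt\longrightarrow\min .
\]
Along $u=0$ we have $y=0$ and $p=0$. This control is singular, and
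\[
\Delta_vf=v,\qquad\Delta_vH_y=-v,\qquad\Delta_vH_{y_h}=bv .
\]
By \eqref{two}, it is not locally optimal if $b>c_\alpha$.

For an arbitrary control $u$, put $w_1=u1_{[0,h]}$ and $w_2=u(h+\cdot)1_{[0,h]}$. Since $u\ge0$ and the kernel is nonnegative,
\[
J(u)=E(u)-b\pair{w_2}{w_1}\ge E(w_1)+E(w_2)-b\pair{w_2}{w_1}.
\]
By Corollary \ref{expl}(a), the right side is nonnegative if $b\le c_\alpha$. Hence $u=0$ is globally optimal exactly when $b\le c_\alpha$. The constant in \eqref{two} is therefore the best possible, even for autonomous scalar problems.

For $0<t<h$, the left side of \eqref{old} equals $(b-1)v^2$. So \eqref{old} fails along a globally optimal singular control whenever $1<b\le c_\alpha$. To meet the global Lipschitz assumptions of \cite{GM}, multiply $f_0$ by a smooth compactly supported function that equals $1$ on a large ball. This changes none of the above, because the controls and trajectories are uniformly bounded.
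\end{example}

\begin{example}\label{ex2}
In Theorem \ref{real} take $T=2h$, $l=1$ and
\[
K=\begin{bmatrix}1&0\\-1/2&0\end{bmatrix}.
\]
The singular control $u=0$ satisfies the single needle condition $A(t,v)\ge0$, and it also satisfies \eqref{old}. For $0<t<h$ and $v=v'=1$, however, \eqref{two} reads $1/2\le0$. So $u=0$ is not locally optimal, although neither of the other two inequalities detects this.
\end{example}

\section{Conclusion}

For Caputo systems with state delay, the term of order $\eps^{1+\alpha}$ in the increment of the cost couples variations at instants that are $h$ apart. The resulting necessary condition is the $\alpha$-copositivity of the matrix \eqref{K}, and no stronger condition on that matrix is necessary. Its simplest case \eqref{two} replaces \eqref{old} and has the best constant. With one alternative value at each instant, the condition reduces to \eqref{test} for all problems exactly when $\alpha\lceil T/h\rceil\le2$. Our sufficiency result concerns finite control sets and variations near finitely many instants; it does not assert optimality in a full $L^1$ neighbourhood. We leave open whether $\alpha$-copositivity has a finite description for longer chains, or for several alternative values with couplings of arbitrary sign.

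\end{document}
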